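# Asynchronous Iterations without Contraction: Exponential and Doubly Exponential Convergence Times in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partially asynchronous Krasnosel'skiĭ–Mann iteration for an operator on $\mathbb R^m$ that is nonexpansive in the maximum norm and has a fixed point. Fix a step-size in $(0,1)$ and bounds on the delays and update intervals. We prove that the fixed-point residual is $\mathcal O(1/k)$, uniformly over all such operators and schedules and all starting points within unit distance of a fixed point. When agents may skip iterations, we also determine how the convergence time grows with $m$. For large $m$ and $\epsilon\le10^{-3}$, the worst-case time until the residual first reaches $\epsilon$ is $2^{\Theta(m)}/\epsilon$. The worst-case time until it remains at most $\epsilon$ is $2^{2^{\Theta(m)}}/\epsilon$. In a synchronous execution, these two times coincide and are bounded independently of $m$. The lower bounds need no communication delays, and every agent updates at least at every second iteration. For Euclidean blocks, we obtain a slower best-iterate rate that does not depend on the block sizes.

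## 1 Introduction

Asynchronous fixed-point methods let each processor update its own variables without waiting for the others. Their theory began with Chazan and Miranker [5], and the book of Bertsekas and Tsitsiklis [2] treats two basic classes of operators in the maximum norm.

The first class consists of contractions, and it is well understood. Feyzmahdavian and Johansson [8] derive explicit rates from the inequality
$$V_{k+1}\le qV_k+p\max_{(k-\tau_k)_+\le \ell\le k}V_\ell,\qquad q+p<1. \tag{1}$$
If agents idle for at most $B$ consecutive iterations and delays are at most $D$, their bound on the convergence time is $B+D+1$ times the synchronous one. The number of agents plays no role.

The second class consists of nonexpansive operators. These arise in network flow problems, agreement algorithms, Markov chains and undiscounted dynamic programming. Tseng, Bertsekas and Tsitsiklis [15] gave conditions under which their relaxed iterations converge under partial asynchronism. To our knowledge, no convergence time is known for the general nonlinear case. It corresponds to $q+p=1$, where (1) only shows boundedness.

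For synchronous relaxed iterations, the residual decreases monotonically and is $\mathcal O(1/\sqrt k)$ in every normed space [1, 6]. One might therefore expect bounded asynchrony to cost a bounded factor, as it does for contractions. We show that it does not, and we determine the cost. For operators that are nonexpansive in the maximum norm on $\mathbb R^m$ and have a fixed point, our contributions are as follows.

- We prove a sequence result for a family of Lyapunov functions, each of which is allowed to increase. For a fixed step-size in $(0,1)$ and fixed $B$ and $D$, it bounds the best residual after $k$ iterations by $2^{\mathcal O(m)}/k$ times the initial distance to a fixed point.
- Under the same assumptions, we bound the residual of the last iterate by $2^{2^{\mathcal O(m)}}/k$ times that distance.
- We show that both orders of growth are attained for large $m$, already with $B=1$ and $D=0$. The residual can start at a doubly exponentially small value and later rise above an absolute constant. The construction applies to every non-increasing, non-summable step-size sequence in $(0,1]$.
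- For the block-maximum norm with $m$ Euclidean blocks, we prove a best-iterate rate of $\mathcal O(k^{-16^{-m}})$, independent of the block sizes. We do not claim that this exponent is sharp.

### 1.1 Notation and Preliminaries

We write $[m]=\{1,\dots,m\}$ and $(a)_+=\max\{a,0\}$. Intervals of time consist of integers. A vector $x$ has blocks $[x]_i\in\mathbb R^{d_i}$, $i\in[m]$, and
$$\|x\|=\max_{i\in[m]}|[x]_i|,$$
where $|\cdot|$ is the Euclidean norm. The *scalar case* is $d_1=\dots=d_m=1$. Weighted norms reduce to this setting by rescaling.

The asynchronous Krasnosel'skiĭ–Mann (KM) iteration with step-size $\gamma\in(0,1)$ is
$$[x_{k+1}]_i=\begin{cases}(1-\gamma)[x_k]_i+\gamma T_i(\widehat x^{\,i}_k),&k\in\mathcal K_i,\\ [x_k]_i,&k\notin\mathcal K_i.\end{cases} \tag{2}$$
Here $\mathcal K_i$ is the set of update times of agent $i$. Its *view* $\widehat x^{\,i}_k$ has blocks $[\widehat x^{\,i}_k]_j=[x_{s_{ij,k}}]_j$.

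**Assumption 1.1 (Nonexpansiveness).** The operator $T$ has a fixed point $x^\star$, and $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y$.

**Assumption 1.2 (Partial asynchronism).** Any $B+1$ consecutive times contain an element of each $\mathcal K_i$, and $(k-D)_+\le s_{ij,k}\le k$.

These assumptions are in force throughout. We measure accuracy by the residual $r(x)=\|T(x)-x\|$, which is $2$-Lipschitz. We also use
$$\Delta(s,t)=\max_{k,\ell\in[s,t]}\|x_k-x_\ell\|,\qquad \rho_k=\max\Big\{r(x_k),\ \max_{(k-D)_+\le\ell\le k}\|x_\ell-x_k\|\Big\},$$
and the constants
$$W=B+D+1,\qquad q=(1-\gamma)^W,\qquad \Lambda=\frac{64W}{q^2},\qquad H=\Big\lceil\frac{6W\Lambda^{4m}}{\gamma}\Big\rceil. \tag{3}$$
Note that $H>10^8$, and that $H=2^{\mathcal O(m)}$ for fixed $\gamma$, $B$ and $D$.

## 2 Lyapunov Analysis without Contraction

Two elementary estimates remain available without contraction.

**Lemma 2.1.** The iterates of (2) have the following properties.

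1. For every vector $y$ and all $0\le s\le t$,
$$\|x_t-y\|\le\|x_s-y\|+\rho_s+(t-s)\,r(y). \tag{4}$$
For $s=0$, the term $\rho_s$ can be omitted.
2. For every $k\ge W$,
$$\rho_k\le\frac3\gamma\,\Delta(k-W,k). \tag{5}$$

*Proof.* See Appendix A. ∎

Taking $s=0$ in (4), with $y=x^\star$ and with $y=x_0$, gives
$$\Delta(0,K)\le2\min\big\{\|x_0-x^\star\|,\ K\,r(x_0)\big\}. \tag{6}$$

Neither of the usual Lyapunov functions yields a rate. The distance to $x^\star$ may be attained by a coordinate that stands still while the others move. The residual, as we will see, can increase enormously.

We use a quantity that looks ahead instead. For a speed $v>0$ and a time $s$, consider
$$\max_{t\ge s}\ \big\{\Delta(s,t)-v(t-s)\big\}.$$
It measures how far the trajectory will get ahead of motion at speed $v$, and it grows by at most $v$ per iteration. The agent that attains the maximum must be moving near time $s$. If this agent has recently moved much faster than $v$, the quantity has dropped substantially.

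A lack of progress at speed $v$ therefore ties up an agent at that speed. With only $m$ agents, this cannot keep happening at many more than $m$ well-separated speeds. The next section makes this count precise.

## 3 A Sequence Result for Families of Lyapunov Functions

In the following lemma, $o_{i,n}$ represents the movement of agent $i$ during the $n$th time window.

**Lemma 3.1.** Let $A>0$, $W\ge1$, $q\in(0,1]$ and $\Lambda=64W/q^2$. Let $v_0>0$, and let $\phi:[0,\infty)\to[0,\infty)$ be non-decreasing with $0<\phi(v)\le v$ on $(0,v_0]$. Define
$$v_j=\phi(v_{j-1})/\Lambda,\qquad j\in[4m].$$
Let $o_{i,n}\ge0$ for $i\in[m]$ and $0\le n<N$. Suppose that for each $v\in\{v_1,\dots,v_{4m}\}$ there are numbers $V_0,\dots,V_{N-1}\in[0,A]$ with the following properties.

(i) $V_{n+1}\le V_n+Wv$ for $0\le n\le N-2$.

(ii) For each $n$, there is an $i\in[m]$ such that $o_{i,n}\ge v$ and
$$V_n\le V_\ell+(n-\ell)Wv-q^{\,n-\ell}\phi(o_{i,\ell+1}),\qquad 0\le\ell\le n-2.$$

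Then
$$N\le\max\Big\{4m,\ \frac{A}{Wv_{4m}}\Big\}.$$

*Proof.* See Appendix B. ∎

No single sequence in the lemma has to decrease, since the negative term in (ii) may vanish. The bound holds because all $4m$ sequences depend on the same $m$ movement sequences.

## 4 Applications to Asynchronous Krasnosel'skiĭ–Mann Iterations

### 4.1 The Best Iterate

Fix times $0\le a<b$ with $b-a\ge W$, and put
$$A=\Delta(a,b),\qquad N=\lfloor(b-a)/W\rfloor,\qquad k_n=a+nW.$$
For $0\le n<N$, let $o_{i,n}$ be the diameter of $\{[x_k]_i:k\in[k_n,k_{n+1}]\}$. Set $o=\min_n\max_i o_{i,n}$.

**Lemma 4.1.** For $0<v<o/W$, the numbers
$$V_n=\max_{t\in[k_n,b]}\big\{\Delta(k_n,t)-v(t-k_n)\big\}$$
lie in $[0,A]$ and satisfy conditions (i) and (ii) of Lemma 3.1. One can take $\phi(u)=u$ in the scalar case, and $\phi(u)=u^2/(8A)$ for Euclidean blocks.

*Proof.* See Appendix C.1. ∎

Combining the two lemmas gives our first guarantee.

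**Theorem 4.2.** Let Assumptions 1.1 and 1.2 hold.

1. In the scalar case, every interval $[a,b]$ with $a\ge0$ and $b-a\ge W$ contains a time $k$ with
$$\rho_k\le\frac{H\,\Delta(a,b)}{b-a}. \tag{7}$$
In particular, for all $K\ge1$,
$$\min_{k\le K}r(x_k)\le\frac{2H\,\|x_0-x^\star\|}{K}.$$
2. For Euclidean blocks of any sizes and all $K\ge W$,
$$\min_{k\le K}r(x_k)\le\frac{48\Lambda W}{\gamma}\,\Big\lfloor\frac KW\Big\rfloor^{-16^{-m}}\|x_0-x^\star\|.$$

*Proof.* See Appendix C.2. ∎

Part 1 needs no linearity, monotonicity or error bound. For fixed $m$, its rate is faster in $K$ than the general synchronous rate $\mathcal O(1/\sqrt K)$.

Part 1 also implies that the iterates converge. Indeed, (7) gives a convergent subsequence along which $\rho_k\to0$. Its limit is a fixed point, and (4) then shows that the whole sequence converges to it.

### 4.2 The Last Iterate

Since the residual is not monotone, Theorem 4.2 does not describe the vector held by the agents at a prescribed time. The next result does.

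**Theorem 4.3.** Let Assumptions 1.1 and 1.2 hold. In the scalar case, for all $K\ge1$,
$$r(x_K)\le H^{22\cdot8^m}\min\Big\{\frac{\|x_0-x^\star\|}{K},\ r(x_0)\Big\}.$$

*Proof.* See Appendix D. ∎

The proof applies (7) on many time scales. If the trajectory speeds up greatly before time $K$, it leaves behind many approximate fixed points of very different accuracies. By (4), these points lie in well-separated directions as seen from $x_K$. There are only exponentially many such directions, and each accounts for a speedup by a factor of at most $H^3$.

### 4.3 Matching Lower Bounds

We now allow a step-size $\gamma_k$ at iteration $k$ of (2), and write $\Gamma_k=\sum_{\ell<k}\gamma_\ell$.

**Theorem 4.4.** There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, and let $\{\gamma_k\}\subset(0,1]$ be non-increasing with $\Gamma_k\to\infty$. Each statement below holds for some nonexpansive $T$ on $\mathbb R^m$, some $x_0$ within distance $1$ of a fixed point, and some schedule with $B=1$ and $D=0$.

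1. $r(x_k)\ge1/500$ for every $k$ with $\Gamma_k\le2^{m/30}$.
2. $r(x_0)\le2^{-2^{m/30}}$, but $r(x_K)\ge1/500$ for some $K$ with $\Gamma_K\ge2^{2^{m/30}}$.

*Proof.* See Appendix E. ∎

The construction starts from a front that travels along a line of sites. Synchronous relaxation would smooth the front out. The schedule keeps it sharp by updating the sites behind it twice as often as those ahead of it, and there is enough slack for the front to accelerate. Only a few sites are active at any time. This lets us embed an exponentially long journey isometrically in $\mathbb R^m$.

To state the resulting complexity, consider the scalar case with a constant step-size. Let $K_{\rm first}$ be the worst-case first time $k$ with $r(x_k)\le\epsilon$. Let $K_{\rm last}$ be the worst-case first time $k$ such that $r(x_\ell)\le\epsilon$ for all $\ell\ge k$. The worst case is over all operators and schedules satisfying Assumptions 1.1 and 1.2, with $\|x_0-x^\star\|\le1$.

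**Corollary 4.5.** Let $\gamma\in(0,1)$, $B\ge1$, $D\ge0$, $m\ge m_0$ and $0<\epsilon\le10^{-3}$. Then
$$\frac{2^{m/30}}{1000\gamma\epsilon}\le K_{\rm first}\le\Big\lceil\frac{2H}{\epsilon}\Big\rceil,\qquad \frac{2^{2^{m/30}}}{1000\gamma\epsilon}\le K_{\rm last}\le\Big\lceil\frac{H^{22\cdot8^m}}{\epsilon}\Big\rceil.$$
For fixed $\gamma$, $B$ and $D$, it follows that, as $m\to\infty$ and uniformly in $\epsilon$,
$$K_{\rm first}=\frac{2^{\Theta(m)}}{\epsilon},\qquad K_{\rm last}=\frac{2^{2^{\Theta(m)}}}{\epsilon}.$$

*Proof.* The upper bounds are Theorems 4.2 and 4.3. For the lower bounds, put $\kappa=1000\epsilon$ and apply Theorem 4.4 with step-size $\kappa\gamma$. That schedule has no delays, so step-size $\gamma$ produces the same iterates for the operator $(1-\kappa)I+\kappa T$. This operator is nonexpansive and has the same fixed points as $T$. Its residual is $\kappa r$, and $\kappa/500>\epsilon$. ∎

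**Remark 4.6.** The lower bounds also apply to dynamic programming. Take an example from Theorem 4.4, and let $X$ be a finite set containing $x^\star$ and the relevant iterates. Define an operator on $\mathbb R^{2m}$ by
$$\widetilde T_{i,\pm}(z)=\min_{x\in X}\ \max_{j\in[m],\ \varsigma\in\{+,-\}}\big\{\pm T_i(x)-\varsigma[x]_j+z_{j,\varsigma}\big\}.$$
This is the value-iteration operator of an undiscounted deterministic zero-sum game with $2m$ states and a finite, but very large, set of actions. It maps $(x,-x)$ to $(T(x),-T(x))$ for $x\in X$, so it reproduces the same trajectory.

**Remark 4.7.** The slow convergence belongs to iteration (2), and it can be avoided if $\epsilon$ is chosen in advance. Suppose $\|x_0-x^\star\|\le1$, and run the unrelaxed asynchronous iteration on the contraction $(1-\beta)T+\beta x_0$. Its fixed point is within distance $2$ of $x_0$ and has residual at most $2\beta$. The rate for contractions in [8] gives
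$$r(x_k)\le2\beta+4(1-\beta)^{k/W}.$$
With $\beta=\epsilon/4$, the residual is at most $\epsilon$ for all $k\ge(4W/\epsilon)\log(8/\epsilon)$. By Corollary 4.5, this small regularization removes a doubly exponential dependence on $m$.

### 4.4 Comparison with Prior Work

The closest results are the asymptotic convergence theorems in [15] and [2, Section 7.2]. They use the fact that a relaxed coordinate which has left the boundary of a box can only approach it again geometrically. We use the same fact in Lemma 4.1. Those theorems require nonexpansiveness only relative to fixed points, whereas our rates use it for all pairs of points.

Rates are known for linear problems. Lubachevsky and Mitra [10] treat nonnegative matrices of unit spectral radius, and Nedić and Ozdaglar [12] treat consensus with delays. Olshevsky and Tsitsiklis [13] show that agreement over time-varying graphs can take exponential time, which is a precedent for part 1 of Theorem 4.4. We know of no precedent for the doubly exponential behavior. ARock [14] handles nonlinear nonexpansive operators, but in a Hilbert norm and with randomly sampled coordinates.

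For the synchronous KM iteration, the rate $\mathcal O(1/\sqrt k)$ is due to Baillon and Bruck [1] for constant step-sizes and to Cominetti, Soto and Vaisman [6] in general. Bravo and Cominetti [3] show that it is sharp when the dimension is unrestricted. Optimal synchronous anchored iterations are studied in [4]. Corollary 4.5 rules out a dimension-free counterpart of these bounds for (2) when $B\ge1$.

Our proofs borrow three further ideas. The count of directions in Appendix D resembles the proof of the Besicovitch covering theorem. The embedding in Appendix E is in the spirit of snake-in-the-box codes [9] and uses a de Bruijn sequence [7]. The operator is then extended by McShane's formula [11].

## 5 Conclusions

We have quantified the convergence of partially asynchronous KM iterations for operators that are nonexpansive in the maximum norm. With a constant step-size, the residual is $\mathcal O(1/k)$ in every fixed dimension. Once agents may skip a single iteration, the optimal constant is exponential in the dimension for the best iterate and doubly exponential for the last iterate.

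Two questions remain open. Our lower bounds do not cover pure communication delays, where $B=0$ and $D\ge1$. We also do not know whether the rate exponent for Euclidean blocks must deteriorate with the number of agents.

# Appendices

## A Proof of Lemma 2.1

**1.** Let $f_k=\max_{(k-D)_+\le\ell\le k}\|x_\ell-y\|$. Every view used at time $k$ is within $f_k$ of $y$, so
$$|T_i(\widehat x^{\,i}_k)-[y]_i|\le f_k+r(y).$$
By (2), $f_{k+1}\le f_k+r(y)$. The claim follows from $f_s\le\|x_s-y\|+\rho_s$ and $f_0=\|x_0-y\|$.

**2.** Agent $i$ has an update time $\ell\in[k-W+D,\,k-1]$. Its view at that time is made of blocks of $x_{k-W},\dots,x_k$. Hence
$$|T_i(x_k)-[x_k]_i|\le\|x_k-\widehat x^{\,i}_\ell\|+\frac{|[x_{\ell+1}-x_\ell]_i|}{\gamma}+|[x_\ell-x_k]_i|\le\frac3\gamma\Delta(k-W,k).$$
The other term in $\rho_k$ is at most $\Delta(k-W,k)$. ∎

## B Proof of Lemma 3.1

Suppose, for a contradiction, that $N>4m$ and $A\le NWv_{4m}$. Put $\beta_j=\phi(v_j)$. Then
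$$\beta_j\le v_j=\beta_{j-1}/\Lambda,\qquad j\in[4m].$$
For each agent, define
$$h_{i,0}=0,\qquad h_{i,n}=\max\Big\{\frac q2\,h_{i,n-1},\ \phi(o_{i,n})\Big\},\quad n\in[N-1].$$
We count in two ways the triples $(i,j,n)\in[m]\times[4m]\times[N-1]$ such that
$$h_{i,n}\ge\beta_j\qquad\text{and}\qquad h_{i,n-1}<\beta_{j-1}. \tag{8}$$

**Lower count.** Fix $j$, and consider the sequence $\{V_n\}$ associated with $v_j$. Set
$$d_\ell=V_\ell-V_{\ell+1}+Wv_j\ge0,\qquad g_n=\sum_{\ell<n}2^{\ell-n}d_\ell.$$
Telescoping gives
$$\sum_ng_n\le\sum_\ell d_\ell\le A+NWv_j\le2NWv_j.$$
At most $N/4$ indices therefore have $g_n>8Wv_j$. Since $N>4$, at least $N/2$ indices $n\in[N-1]$ have $g_n\le8Wv_j$.

Take such an $n$, and let $i$ be given by (ii). Then $h_{i,n}\ge\phi(o_{i,n})\ge\beta_j$. For $0\le\ell\le n-2$, condition (ii) also gives
$$\Big(\frac q2\Big)^{n-2-\ell}\phi(o_{i,\ell+1})\le\frac4{q^2}\,2^{\ell-n}(d_\ell+\dots+d_{n-1})\le\frac{4g_n}{q^2}.$$
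For $n\ge2$, the maximum of the left-hand side over $\ell$ is $h_{i,n-1}$, and for $n=1$ we have $h_{i,0}=0$. In either case,
$$h_{i,n-1}\le32Wv_j/q^2<\Lambda v_j=\beta_{j-1}.$$
Thus at least $4m\cdot N/2=2mN$ triples satisfy (8).

**Upper count.** Let $\lambda_{i,n}$ be the number of $j\in[4m]$ with $\beta_j\le h_{i,n}$. Since $h_{i,n}\ge h_{i,n-1}/\Lambda$, these indices include every $j\in[4m]$ with $\beta_{j-1}\le h_{i,n-1}$. There are at least $\lambda_{i,n-1}-1$ of the latter, and none of them satisfies (8).

For fixed $i$ and $n$, at most $\lambda_{i,n}-\lambda_{i,n-1}+1$ indices $j$ therefore satisfy (8). Summing over $n$ and $i$ bounds the number of triples by $m(4m+N)$.

The two counts give $2mN\le m(4m+N)$. This means $N\le4m$, a contradiction. ∎

## C Proofs for Subsection 4.1

### C.1 Proof of Lemma 4.1

Clearly $0\le V_n\le A$. Condition (i) follows from $\Delta(k_{n+1},t)\le\Delta(k_n,t)$.

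For (ii), note that any two views used at times in $[s+D,t]$ are within $\Delta(s,t)$ of each other. Therefore
$$|T_i(\widehat x^{\,i}_k)-T_i(\widehat x^{\,i}_{k'})|\le\Delta(s,t),\qquad k,k'\in\mathcal K_i\cap[s+D,t]. \tag{9}$$

**Choice of the agent.** Fix $n$, and let $t$ attain the maximum in $V_n$. Since $V_n\ge o-Wv>0$, we have $t>k_n$. Comparing $t$ with $t-1$ gives
$$\Delta(k_n,t)\ge\Delta(k_n,t-1)+v. \tag{10}$$
The diameter $\Delta(k_n,t)$ is thus attained by a pair that includes $x_t$. Hence there are an agent $i$ and a unit vector $\xi\in\mathbb R^{d_i}$ such that $z_k=\langle\xi,[x_k]_i\rangle$ satisfies
$$z_t-\min_{k\in[k_n,t]}z_k=\Delta(k_n,t).$$
Let $\sigma<t$ be the first time in $[k_n,t]$ at which this minimum is attained. For $k\in\mathcal K_i$, write $y_k=\langle\xi,T_i(\widehat x^{\,i}_k)\rangle$, so that $z_{k+1}=(1-\gamma)z_k+\gamma y_k$.

By (10), $z_{t-1}\le z_\sigma+\Delta(k_n,t-1)\le z_t-v$. Thus $t-1\in\mathcal K_i$, and
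$$y_{t-1}=z_t+\frac{1-\gamma}{\gamma}(z_t-z_{t-1})\ge z_t+\frac{1-\gamma}{\gamma}\,v. \tag{11}$$

**The agent moves in window $n$.** For any $k\in\mathcal K_i\cap[k_n+D,t-1]$, inequalities (9)–(11) give
$$y_k\ge y_{t-1}-\Delta(k_n,t-1)\ge z_\sigma+v/\gamma.$$
Since $z_k\ge z_\sigma$, it follows that
$$z_{k+1}\ge z_\sigma+v. \tag{12}$$
No such update can produce the value $z_\sigma$, so $\sigma\le k_n+D$.

If $t\le k_{n+1}$, then $o_{i,n}\ge z_t-z_{t-1}\ge v$. Otherwise, apply (12) to an update time $k\in[k_n+D,k_{n+1}-1]$, which exists by Assumption 1.2. This again gives $o_{i,n}\ge v$.

**Earlier movement forces a decrease.** Let $0\le\ell\le n-2$, and define
$$e_s=\Delta(k_\ell,t)-(z_t-z_s)\ge0,\qquad s\in[k_\ell,t].$$
By (9) and (11), every update time $s\in[k_\ell+D,t-1]$ has $y_s\ge z_t-\Delta(k_\ell,t)$. Whether or not $s$ is an update time, we obtain
$$e_{s+1}\ge(1-\gamma)e_s,\qquad s\in[k_\ell+D,t-1].$$
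Let $\bar e$ be the maximum of $e_s$ over $[k_{\ell+1},k_{\ell+2}]$. Each $s$ in this window satisfies $s\ge k_\ell+D$ and $0\le\sigma-s\le(n-\ell)W$. Consequently,
$$\Delta(k_\ell,t)-\Delta(k_n,t)=e_\sigma\ge q^{\,n-\ell}\bar e.$$
Using $t$ as a candidate in the definition of $V_\ell$ now yields
$$V_\ell\ge V_n-(n-\ell)Wv+q^{\,n-\ell}\bar e.$$

It remains to show that $\bar e\ge\phi(o_{i,\ell+1})$. In the scalar case, $e_s$ is non-negative and equals $\pm[x_s]_i$ plus a constant. Hence $\bar e\ge o_{i,\ell+1}$.

For Euclidean blocks, write $R=\Delta(k_\ell,t)\le A$. Then
$$\big|[x_t-x_s]_i-R\xi\big|^2\le2R^2-2R(R-e_s)\le2Ae_s.$$
During window $\ell+1$, block $i$ therefore stays in a ball of radius $\sqrt{2A\bar e}$. This gives $o_{i,\ell+1}^2\le8A\bar e$. ∎

### C.2 Proof of Theorem 4.2

By (5), the right endpoint $k$ of some window satisfies $\rho_k\le3o/\gamma$. It thus suffices to bound $o$, and we may assume $o>0$. Note that $o\le A$. We apply Lemmas 3.1 and 4.1 with $v_0=o/W$.

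**1. Scalar case.** Here $v_{4m}=v_0\Lambda^{-4m}$, so
$$N\le\max\{4m,\ \Lambda^{4m}A/o\}=\Lambda^{4m}A/o.$$
Together with $N\ge(b-a)/(2W)$, this proves (7). For $K\ge W$, the second claim follows from (6) and (7). For $K<W$, it follows from $r(x_0)\le2\|x_0-x^\star\|$ and $H\ge W$.

**2. Euclidean blocks.** Here $v_j/(8A\Lambda)=\big(v_0/(8A\Lambda)\big)^{2^j}$. Both terms in the bound of Lemma 3.1 are at most $(8\Lambda WA/o)^{16^m}$. Hence
$$o\le8\Lambda WA\,N^{-16^{-m}}.$$
Taking $[a,b]=[0,K]$ and using (6) completes the proof. ∎

## D Proofs for Subsection 4.2

Fix $K$, and define
$$R(\ell)=\max_{t\in[K-\ell,K]}\|x_t-x_K\|,\qquad 0\le\ell\le K.$$
We first find an approximate fixed point that is not too close to $x_K$.

**Lemma D.1.** Consider the scalar case. Suppose that $H^3\le\ell\le K/2$, $R:=R(\ell)>0$ and $R(2\ell)\le2R$. Then some $s\in[K-2\ell,K]$ satisfies
$$\frac R4\le\|x_s-x_K\|\le2R,\qquad \rho_s\le\frac{128H^2R}{\ell}.$$

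*Proof.* The upper bound $2R$ holds for every $s\in[K-2\ell,K]$. By (7), some $s'\in[K-\ell,K]$ has $\rho_{s'}\le2HR/\ell$. Put $y=x_{s'}$. If $\|y-x_K\|\ge R/4$, take $s=s'$.

Otherwise, choose $t\in[K-\ell,K]$ with $\|x_t-x_K\|=R$. Let $h=\lfloor\ell/(16H)\rfloor$, so that $h\ge\ell/(32H)\ge W$. Since $\Delta(t-h,t)\le4R$, inequality (7) gives $s\in[t-h,t]$ with
$$\rho_s\le\frac{4HR}{h}\le\frac{128H^2R}{\ell}\le\frac R8.$$
By (4),
$$\frac{3R}4\le\|x_t-y\|\le\|x_s-y\|+\frac R8+h\,\frac{2HR}{\ell}\le\|x_s-y\|+\frac R4.$$
Thus $\|x_s-y\|\ge R/2$, and so $\|x_s-x_K\|\ge R/4$. ∎

### D.1 Proof of Theorem 4.3

Let $M=H^3$ and $J=7\cdot8^m$. Lemma 2.1 gives $r(x_K)\le2\|x_0-x^\star\|$ and $r(x_K)\le(1+2K)r(x_0)$. These bounds prove the theorem for $K<M$, so assume $K\ge M$.

Choose $\bar n$ with $2^{\bar n}M\le K<2^{\bar n+1}M$, and set
$$u_n=\frac{R(2^nM)}{2^nM},\qquad 0\le n\le\bar n.$$
Since $R$ is non-decreasing, $u_{n+1}\ge u_n/2$. We claim that
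$$u_0\le M^Ju_{\bar n}. \tag{13}$$

**Points on many scales.** Suppose that (13) fails. For $j\in[J]$, let $n_j$ be the largest $n$ with $u_n\ge u_0M^{-j}$. Then $n_1\le\dots\le n_J<\bar n$, and
$$u_{n_j+1}<u_0M^{-j}\le u_{n_j}<2u_0M^{-j}. \tag{14}$$
Put $\ell_j=2^{n_j}M$ and $R_j=R(\ell_j)$. By (14), Lemma D.1 applies to each $\ell_j$. It gives times $s_j$ and vectors $p_j=x_{s_j}-x_K$ with
$$R_j/4\le\|p_j\|\le2R_j,\qquad \rho_{s_j}\le128H^2u_{n_j}.$$

Let $i<j$, and apply (4) on $[s_i,K]$ with $y=x_{s_j}$. We have $K-s_i\le2\ell_i$ and $\ell_i\ge M$, and (14) gives $u_{n_j}\le2u_{n_i}/M$. Therefore
$$\|p_j\|-\|p_j-p_i\|\le128H^2\big(u_{n_i}+2\ell_iu_{n_j}\big)\le\frac{640R_i}{H}\le\frac{\|p_i\|}{10}. \tag{15}$$

**Counting directions.** Cover $[-1,1]^m$ by $8^m$ cubes of side $1/4$. There are seven indices $j_1<\dots<j_7$ whose vectors $p_j/\|p_j\|$ lie in the same cube.

Since $R_{j_1}\le R_{j_7}$, we have $\|p_{j_1}\|\le8\|p_{j_7}\|$. As $(3/2)^6>8$, two consecutive indices $i<j$ among the seven satisfy $\|p_i\|\le\frac32\|p_j\|$. Their directions differ by at most $1/4$, so
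$$\|p_j-p_i\|\le\big|\|p_j\|-\|p_i\|\big|+\tfrac14\min\{\|p_i\|,\|p_j\|\}.$$
If $\|p_i\|\le\|p_j\|$, the right-hand side equals $\|p_j\|-\frac34\|p_i\|$. Otherwise, it is at most $\frac34\|p_j\|\le\|p_j\|-\frac16\|p_i\|$. Both cases contradict (15), and (13) follows.

**Conclusion.** By (5) and (13),
$$r(x_K)\le\frac6\gamma R(M)=\frac{6M}{\gamma}u_0\le\frac{12}{\gamma}M^{J+1}\frac{\Delta(0,K)}{K}.$$
Now apply (6). Since $24/\gamma\le H$ and $3(J+1)+1\le22\cdot8^m$, the theorem follows. ∎

## E Proofs for Subsection 4.3

Set
$$w=\lfloor m/16\rfloor,\qquad \alpha=3/2,\qquad N=\lfloor\alpha^w/2000\rfloor.$$
We take $m_0$ large enough that $w\ge30$. Then $N+5w<2^w$.

For $0\le p\le N$, define the set of fronts at position $p$ by
$$Y_p=\big\{y\in[0,1]^{\mathbb Z}:\ y_n=1\text{ for }n\le p-w,\ \ y_n=0\text{ for }n>p+2w\big\}.$$
Distances between fronts are measured in the supremum norm.

### E.1 An Isometric Embedding

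We index $16w$ agents by pairs $(c,\nu)$, where $c\in\{1,2\}$ and $\nu$ is a residue modulo $8w$.

**Lemma E.1.** There is an isometric embedding $E:\bigcup_{p=0}^NY_p\to[0,1]^{16w}$ with the following property. For $p-w<n\le p+7w$, coordinate $(c,n\b$mod$\ 8w)$ of $E(y)$ is, on $Y_p$, an affine function of $y_n$ alone.

*Proof.* Let $b^1_n\in\{0,1\}$ be the parity of $\lfloor n/(8w)\rfloor$. Let $\{b^2_n\}_{n\in\mathbb Z}$ be a binary de Bruijn sequence of order $w$. This is a sequence of period $2^w$ in which two blocks of $w$ consecutive terms are equal only if their positions differ by a multiple of $2^w$ [7].

For $y\in Y_p$, define
$$[E_p(y)]_{c,\;n\bmod8w}=(1-y_n)\,b^c_{n-8w}+y_n\,b^c_n,\qquad p-6w<n\le p+7w. \tag{16}$$
If both $n$ and $n+8w$ lie in this range, then $y_n=1$ and $y_{n+8w}=0$. Both expressions then equal $b^c_n$, so (16) is consistent.

Let $p\le p'$, $y\in Y_p$ and $y'\in Y_{p'}$. We show that
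$$\|E_p(y)-E_{p'}(y')\|=\|y-y'\|. \tag{17}$$
This also shows that the maps $E_p$ agree wherever their domains overlap, so that they define a single map $E$.

*Case 1: $p'-p\le5w$.* Formula (16) applies to both fronts at the $8w$ sites $p-w<n\le p+7w$, and the fronts agree at all other sites. Since $|b^1_n-b^1_{n-8w}|=1$ and $|b^2_n-b^2_{n-8w}|\le1$, equation (17) follows.

In the remaining cases, the site $n_0=p+2w+1$ has $y_{n_0}=0$ and $y'_{n_0}=1$. Thus $\|y-y'\|=1$, and it suffices to find a coordinate in which the images differ by one.

*Case 2: $5w<p'-p\le8w$.* Formula (16) applies to both fronts at $n_0$. The images therefore differ by one in coordinate $(1,n_0\bmod8w)$.

*Case 3: $p'-p>8w$.* The coordinates of $E_p(y)$ with $c=2$ display the bits $b^2_n$ for $p-6w<n\le p-w$. The residues of these sites form an arc of length $5w$ on a cycle of length $8w$. The same holds for $p'$.

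The two arcs share at least $2w$ residues, forming at most two arcs. They therefore share $w$ consecutive residues. On these residues, the images display two blocks of $b^2$ whose positions differ by a positive number smaller than $N+5w<2^w$. The blocks are different, which proves (17). ∎

If $m>16w$, we append zero coordinates to $E$.

### E.2 Proof of Theorem 4.4

We use $\delta=0$ for part 1 and $\delta=1/(40w)$ for part 2.

**Step 1: the operator.** Put
$$\eta=\alpha^{1-2w},\qquad\theta_n=\tfrac1{20}\exp\big(-\delta(N-n)_+\big),$$
and define
$$G_n(y)=y_n+\theta_n(y_{n-1}-y_n-\eta)_+=\max\big\{y_n,\ (1-\theta_n)y_n+\theta_n(y_{n-1}-\eta)\big\}.$$
The second expression shows that $G$ is nonexpansive. Moreover, $G$ maps
$$Y_p^\circ=\{y\in Y_p:y_{p+2w}\le\eta\}$$
into $Y_p$. With $Y^\circ=\bigcup_pY_p^\circ$, define
$$T_i(x)=\min\Big\{1,\ \inf_{y\in Y^\circ}\big([E(G(y))]_i+\|x-E(y)\|\big)\Big\}.$$
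This operator is nonexpansive and maps $\mathbb R^m$ into $[0,1]^m$. By Brouwer's theorem, it has a fixed point in $[0,1]^m$. Since $E$ is isometric and $G$ is nonexpansive,
$$T(E(y))=E(G(y)),\qquad y\in Y^\circ. \tag{18}$$

**Step 2: the schedule.** Time is divided into consecutive stages $p=0,\dots,N$, starting at $k=0$. Stage $p$ has the smallest even number of iterations for which $\theta_p\sum\gamma_k\ge1.4$, where the sum is over the stage. Since $\theta_p\le1/20$ and the step-sizes are non-increasing,
$$1.4\le\theta_p\sum_k\gamma_k\le1.5,\qquad\theta_p\sum_{k\text{ odd}}\gamma_k\le0.75. \tag{19}$$

At odd times, all agents update. At even times in stage $p$, only the agents $(c,n\bmod8w)$ with $p-w<n\le p$ update. After stage $N$, all agents update at every iteration. All views are current, so the schedule has $B=1$ and $D=0$.

**Step 3: a reference front.** Start with $y^0_n=1$ for $n\le0$ and $y^0_n=0$ for $n>0$. At iteration $k$ of stage $p$, perform the simultaneous updates
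$$y_n\leftarrow(1-\gamma_k)y_n+\gamma_kG_n(y), \tag{20}$$
for all $n$ if $k$ is odd, and for $n\le p$ if $k$ is even. At the end of each stage $p<N$, reset $y_{p-w+1}$ to $1$.

We claim that at the start of stage $p$, the front lies in $Y_p$ and satisfies
$$y_{p+j}\le\alpha^{-j},\qquad1-y_{p-j}\le\alpha^{-j},\qquad j\ge0. \tag{21}$$
This is true for $p=0$. Assume it for some $p$. During that stage, let $S$ be the sum of the step-sizes used so far in the stage, and let $S_{\rm odd}$ be the part coming from odd times. Put
$$U=\exp(0.53\,\theta_pS_{\rm odd}),\qquad Z=\exp(-0.292\,\theta_pS).$$
Since $0.405<\log\alpha<0.406$, inequality (19) gives $1\le U\le\alpha$ and $0.6\le Z\le1$ throughout the stage. At its end, $Z\le1/\alpha$.

We show by induction over the iterations of the stage that $y\in Y_p$ and
$$y_{p+j}\le U\alpha^{-j},\qquad1-y_{p-j}\le Z\alpha^{-j},\qquad j\ge0. \tag{22}$$
The first bound implies $y_{p+2w}\le\eta$. Thus $y\in Y_p^\circ$, and the next front lies in $Y_p$. The first bound is also trivial for $j=0$. Two groups of sites remain.

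*Sites $n=p+j$ with $1\le j\le2w$.* These change only at odd times, and $\theta_n\le e^{1/20}\theta_p\le1.06\,\theta_p$. After an update, the value is at most
$$U\alpha^{-j}\big(1+\gamma_k\theta_n(\alpha-1)\big)\le U\alpha^{-j}\exp(0.53\,\gamma_k\theta_p).$$

*Sites $n=p-j$ with $0\le j<w$.* These are updated at every iteration, and $\theta_n\ge e^{-1/40}\theta_p\ge0.975\,\theta_p$. We also have $\eta\le Z\alpha^{-j}/30$. After an update, $1-y_n$ is at most
$$Z\alpha^{-j}\Big(1-\frac{\gamma_k\theta_n}{3}\Big)+\gamma_k\theta_n\eta\le Z\alpha^{-j}(1-0.3\,\gamma_k\theta_n)\le Z\alpha^{-j}\exp(-0.292\,\gamma_k\theta_p).$$

This proves (22). At the end of the stage, $U\le\alpha$ and $Z\le1/\alpha$ give (21) for $p+1$. The reset places the front in $Y_{p+1}$ and changes it by at most $\alpha^{-w}$. The claim follows.

**Step 4: the actual iterates.** Let $y^k$ be the reference front at time $k$, and start (2) from $x_0=E(y^0)$. Then $\|x_0-x^\star\|\le1$.

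By (18) and the affine property in Lemma E.1, iteration $k$ of (2) maps $E(y^k)$ to the image of the front updated by (20). Each iteration of (2) is a nonexpansive map, so only the resets can increase $\|x_k-E(y^k)\|$. Throughout stages $0,\dots,N$, we therefore have
$$\|x_k-E(y^k)\|\le N\alpha^{-w}\le1/2000. \tag{23}$$

In stage $p$, inequality (22) gives
$$y^k_{p-4}-y^k_{p+5}\ge1-2\alpha^{-4}=49/81.$$
Some $n\in[p-3,p+5]$ thus has $y^k_{n-1}-y^k_n\ge49/729$. By (18) and Lemma E.1,
$$r(E(y^k))=\|G(y^k)-y^k\|\ge0.975\,\theta_p\Big(\frac{49}{729}-\eta\Big)\ge\frac{\theta_p}{16}.$$
Together with (23), this yields
$$r(x_k)\ge\frac1{320}-\frac1{1000}\ge\frac1{500}\qquad\text{in every stage with }\theta_p=\frac1{20}. \tag{24}$$

**Step 5: the time bounds.** For $\delta=0$, inequality (24) holds in all stages. By (19), their step-sizes sum to at least $28(N+1)$.

For $\delta=1/(40w)$, let $K$ be the first time in stage $N$. Then (24) holds at time $K$, while
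$$\Gamma_K\ge\frac{1.4}{\theta_0}=28\,e^{N/(40w)},\qquad r(x_0)\le\theta_1=\tfrac1{20}\,e^{-(N-1)/(40w)}.$$

Finally, $(\log_2\alpha)/16>1/30$. Hence $(N-1)/(40w)\ge2^{m/30}$ for all $m$ above an absolute constant $m_0$. Both parts of the theorem follow. ∎
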